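# Global Flatness of Quadrotors in Position and Heading: A Classification of Mirror-Symmetric, Velocity-Dependent Drag Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faessler, Franchi, and Scaramuzza showed that a quadrotor with linear rotor drag is differentially flat in its position and Euler heading. Their formulas are global: they fail only on a set of codimension two, which a small change of any reference avoids. We determine how far this result extends among all continuously differentiable drag laws that depend only on the body-frame velocity, vanish at rest, and are mirror symmetric in a body coordinate plane containing the thrust axis. Such a law is globally flat if and only if it has an explicit normal form. The form includes new nonlinear laws, whose feed-forward terms we compute from one monotone scalar equation. For every other law in the class, an open set of references starting at hover cannot be tracked exactly, even with unbounded inputs, reversible thrust, and complete preview. An arbitrarily small per-axis quadratic drag term already has this effect.

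## I. Introduction

### A. Motivation

Flatness-based planners design a smooth position and heading, and rely on the model to supply a matching orientation. The formulas of [1] justify this under linear rotor drag, apart from input limits. Their singularities have codimension two, so a curve meets them only by accident.

At higher speeds one would like to substitute a quadratic, tabulated, or learned drag law. Near hover this is harmless, because the implicit function theorem supplies the orientation for any smooth law. The question is whether that orientation can be continued along aggressive references.

In this work, we answer this question for mirror-symmetric laws that depend on the body-frame velocity, with the heading defined as in [1]. We first extend the formulas of [1] to a larger family. We then prove that the family cannot be enlarged: outside it, a reference can lead the vehicle to an orientation that ceases to exist an instant later. Finally, we draw consequences for symmetric airframes, free heading, positive thrust, and the tracking error.

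### B. Related Work

Flatness without drag was established in [2], and [1] added linear drag with three independent coefficients. In [3], the coefficients carry a speed-dependent factor, and the two in the rotor plane are equal. In [4], a flying wing without side force is shown to be flat when the wing force is the speed times a linear function of the velocity. General aerodynamic coefficients are treated in [5] for coordinated flight, where the heading is no longer free. The learned residuals of [6] preserve flatness by depending only on positions and velocities. These works give sufficient conditions.

The closest work on necessity concerns *spherical equivalence*. In [7], an axisymmetric vehicle is shown to have an explicit thrust direction when a certain combination of its lift and drag coefficients is constant. For planar flight, [8] relates this condition to the uniqueness of the equilibrium orientation, and shows that non-uniqueness can cause a loss of control. We take the idea of a disappearing equilibrium orientation from this line of work. To our knowledge, no necessary and sufficient condition was known in three dimensions. The condition we find is strictly weaker than spherical equivalence even for axisymmetric vehicles.

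## II. Nomenclature

The world axes are $x_W,y_W,z_W$, and the orientation is $R=[x_B\ y_B\ z_B]$. Position, velocity, and acceleration are $p,v,a$. We write

$$f=a+gz_W,\qquad u=R^\top v,\qquad V=\|v\|.$$

A heading $\psi$ defines $y_C=(-\sin\psi,\cos\psi,0)$. We call $w=(f,v,\psi)\in\mathbb R^7$ a *datum*. Hover has the datum $w_0=(gz_W,0,0)$.

On the sphere $\|u\|=V$, the circles of constant $u_z$ are *latitudes*, and those of constant $u_x$ are *roll circles*. A *sinusoid* is a function $A\cos s+B\sin s$. A subset of $\mathbb R^7$ is *thin* if it is covered by countably many $C^1$ images of manifolds of dimension at most five.

## III. Model

We replace the linear drag of [1] by a general law $D=(D_x,D_y,D_z)$:

$$\dot p=v,\qquad \dot v=-gz_W+cz_B-R\,D(R^\top v),\qquad \dot R=R\hat\omega. \tag{1}$$

Throughout, $D$ is $C^1$, $D(0)=0$, and the pair $(D_x,D_y)$ is mirror symmetric. This means one of the following:

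- $D_x$ is even and $D_y$ is odd in $u_y$;
- $D_x$ is odd and $D_y$ is even in $u_x$.

No symmetry is required of $D_z$. The law of [1] is $D=(d_xu_x,d_yu_y,d_zu_z)$.

The thrust $c$ and the body rates $\omega$ are arbitrary continuous inputs. Our impossibility results therefore also hold with input limits, with torque dynamics, and with the thrust model of [1].

As in [1], an orientation has heading $\psi$ if

$$x_B^\top y_C=0. \tag{2}$$

Equivalently, $R=R_z(\psi)R_y(\theta)R_x(\phi)$ for a unique pair $(\theta,\phi)$ modulo $2\pi$.

Projected onto the body axes, the velocity equation becomes

$$G(R;f,v):=\begin{bmatrix}x_B^\top f+D_x(u)\\ y_B^\top f+D_y(u)\end{bmatrix}=0, \tag{3}$$

$$c=z_B^\top f+D_z(u). \tag{4}$$

## IV. Global Differential Flatness

In this section, we state the classification. A *reference* is a smooth curve $(p,\psi)$ on some interval $[0,T]$ with $p,v,a,\psi$ all zero at $t=0$. A *motion* is a solution of (1) starting from $p=v=0$ and $R=I$. A heading of a motion is a continuous function that satisfies (2) and starts at zero.

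A reference is *trackable* if it is the position and heading of a motion. References on the same interval are close if their accelerations and headings are uniformly close. Their velocities and positions are then close as well.

We call $D$ *globally flat* if there are an open set $O\ni w_0$ with thin complement and a $C^1$ map $\mathcal R:O\to SO(3)$ that solves (2) and (3), with $\mathcal R(w_0)=I$. The thrust then follows from (4), and the body rates follow by differentiation.

**Theorem.** *Under the assumptions of Section III, the following are equivalent.*

*(a) The law $D$ is globally flat.*

*(b) Every reference is a limit of trackable references.*

*(c) For each speed $V>0$, there are functions $k,b_y,b_z$ of one variable such that, on the sphere $\|u\|=V$,*

$$D_x=k(u_z)u_x,\qquad D_y=k(u_z)u_y+n(u),\qquad n(u)=b_y(u_x)u_y+b_z(u_x)u_z, \tag{5}$$

*and, wherever $|u_z|<V$,*

$$k'(u_z)\le0,\qquad k'(u_z)\,n(u)=0. \tag{6}$$

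*If (c) fails, there are a reference and an $\varepsilon>0$ such that no motion keeps both its acceleration and its heading within $\varepsilon$ of that reference.*

The three functions may depend on $V$, which we omit from the notation. Their values at $\pm V$ are multiplied by zero and play no role. The law of [1] has $k=d_x$, $b_y=d_y-d_x$, and $b_z=0$.

Statement (b) allows any method of choosing the inputs. Its equivalence with (a) shows that memory and preview cannot restore dense trackability when no global feed-forward map exists.

We prove (c)⇒(a)⇒(b) in Section V. Sections VI and VII prove the last statement of the theorem, which gives (b)⇒(c).

## V. Feed-Forward Terms

### A. Orientation

Assume (c). With $r=\sqrt{V^2-s^2}$, we read from (5) that

$$k(s)=\frac{D_x(r,0,s)}r,\qquad b_y(s)=\frac{D_y(s,r,0)}r-k(0),\qquad b_z(s)=\frac{D_y(s,0,r)}r.$$

These functions are $C^1$ in $(s,V)$ for $|s|<V$. They are bounded for bounded $V$, because $D_x(0,0,s)=D_y(s,0,0)=0$.

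On a roll circle, $n$ is a sinusoid, so it vanishes identically or at only two points. From (6) we get the following alternative.

> (∗) On each roll circle, either $n\equiv0$, or $k(u_z)=k(0)$ at all points with $|u_z|<V$.

To construct the orientation, suppose that $f\times v\ne0$ and solve the scalar equation

$$\kappa=k\!\left(\frac{v^\top(f+\kappa v)}{\|f+\kappa v\|}\right). \tag{7}$$

The argument of $k$ lies in $(-V,V)$ and increases with $\kappa$. Since $k'\le0$, the left side minus the right side has derivative at least one. Hence (7) has a unique root, which is $C^1$ in $(f,v)$. We then set

$$\alpha=f+\kappa v,\qquad x_B=\frac{y_C\times\alpha}{\|y_C\times\alpha\|}, \tag{8}$$

$$\beta=\alpha+b_yv+b_z\,v\times x_B,\qquad y_B=\frac{\beta\times x_B}{\|\beta\times x_B\|},\qquad z_B=x_B\times y_B, \tag{9}$$

where $b_y$ and $b_z$ are evaluated at $x_B^\top v$. For linear drag, this is the construction of [1].

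To verify (3), note that $\alpha\perp x_B$. The argument of $k$ in (7) is therefore the $u_z$-coordinate of a point on the roll circle of $u$. If $n\equiv0$ on that circle, then $\beta=\alpha$ and $z_B=\alpha/\|\alpha\|$, so this argument equals $u_z$. Otherwise $k$ is constant on the circle by (∗). In both cases we may replace $k(u_z)$ by $\kappa$ in (5). Using $y_B^\top(v\times x_B)=u_z$, we get

$$G=(x_B^\top\alpha,\ y_B^\top\beta)=0.$$

### B. Singular Set

The construction is $C^1$ on the open set where none of the following occurs. In each case we assume that the earlier ones do not occur.

1. $f\times v=0$. Then $v=0$ or $f=sv$, which gives at most five parameters.
2. $y_C\times\alpha=0$. Then $f=sy_C-k(\pm y_C^\top v)v$, with parameters $(s,v,\psi)$.
3. $x_B\times v=0$. Then $v\perp y_C$, $\alpha\perp v$, and $f=\alpha-k(0)v$. The triple $(\psi,v,\alpha)$ has $1+2+2$ parameters.
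4. $\beta\times x_B=0$. Then $\beta\ne\alpha$, so $\kappa=k(0)$ by (∗). Also $\alpha=-b_y(v-u_xx_B)-b_z\,v\times x_B$. Thus $f$ is a $C^1$ function of $(v,\psi,\theta)$.

The excluded set is therefore thin.

At hover, the derivative of $G$ with respect to $(\theta,\phi)$ is $\operatorname{diag}(-g,g)$. For $w$ near $w_0$ there is thus a unique solution near $I$, and it is $C^1$ in $w$. Since $k,b_y,b_z$ are bounded, (8) and (9) tend to $I$ as $w\to w_0$. The two solutions agree near $w_0$, and together they prove (a).

If $D$ is $C^2$, so is $\mathcal R$. The angular accelerations, and hence the torques, then follow from the derivatives of the reference up to snap and $\ddot\psi$.

### C. Trackable References

Assume (a), and let a reference have the datum $w(t)$. Choose $t_0>0$ with $w([0,t_0])\subset O$. Let $\chi$ be smooth, zero near $t=0$, and one for $t\ge t_0$.

For $\nu=(\nu_1,\nu_2,\nu_3)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$, add $\chi(t)(t\nu_1+t^2\nu_2/2)$ to $p$ and $\chi(t)\nu_3$ to $\psi$. For $t\ge t_0$, the new datum is

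$$w(t)+A(t)\nu,\qquad A(t)\nu=(\nu_2,\ \nu_1+t\nu_2,\ \nu_3).$$

Since $A(t)$ is invertible, the values of $\nu$ for which this curve leaves $O$ lie in countably many $C^1$ images of manifolds of dimension at most six. They form a null set in $\mathbb R^7$. Almost every small $\nu$ therefore gives a reference that stays in $O$ on all of $[0,T]$, and $\mathcal R$ tracks it. This proves (b).

## VI. Untrackable References

### A. Traps

For a unit vector $h$, let $\mathbb T_h$ be the torus of orientations with $x_B^\top h=0$. A *balance* is a quadruple $(R,f,v,h)$ with $R\in\mathbb T_h$ and $G(R;f,v)=0$. It is *regular* if the derivative of $G$ along $\mathbb T_h$ is invertible.

A balance is a *trap* if $R$ has a compact neighborhood $B\subset\mathbb T_h$ such that

- $R$ is the only zero of $G(\cdot;f,v)$ in $B$;
- there are vectors $f'$ arbitrarily close to $f$ for which $G(\cdot;f',v)$ has no zero in $B$.

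This is a topological version of the classical fold singularity. By the implicit function theorem, a trap is not regular.

Both notions are invariant under a common rotation of $R,f,v,h$. They depend only on the body coordinates $(u,\phi,\lambda)$, defined by

$$R^\top h=(0,\cos\phi,-\sin\phi),\qquad R^\top f=(-D_x(u),-D_y(u),\lambda).$$

Every such triple occurs, with any $R$.

Under a rotation with body rate $\delta$, we have

$$\dot x_B=\delta_zy_B-\delta_yz_B,\qquad \dot y_B=\delta_xz_B-\delta_zx_B,\qquad \dot u=u\times\delta. \tag{10}$$

At a balance, this gives

$$\dot G=\lambda(-\delta_y,\delta_x)+N(u)\delta,$$

where $N$ is continuous and $N(0)=0$. Given $V$, we can therefore choose $\Lambda>0$ as follows. For $\lambda\ge\Lambda$ and $\|u\|\le V$, the kernel of this linear map is spanned by a vector $(m_x,m_y,1)$ with $|m_y|<1$. Moreover, $m_y\to0$ as $\lambda\to\infty$.

The tangent plane of $\mathbb T_h$ is spanned by $(1,0,0)$ and $(0,\cos\phi,-\sin\phi)$. For $\lambda\ge\Lambda$, a balance is thus regular exactly when

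$$\cos\phi+m_y(u,\lambda)\sin\phi\ne0. \tag{11}$$

### B. Leading the Vehicle into a Trap

**Lemma 1.** *Let $(u^*,\phi^*,\lambda^*)$ be a trap with $\|u^*\|=V>0$. Suppose that*

*(A) $\lambda^*\ge\Lambda$, or*

*(B) $|\phi^*|<\pi/2$ and $(u^*,\phi^*,\lambda)$ is regular for all $\lambda>\lambda^*$.*

*Then there are a reference and an $\varepsilon>0$ as in the last statement of the theorem.*

*Proof.* We first join hover to the trap by a continuous path of balances with $h=y_C$, all regular except the last.

*Stage 1.* Keep $v=0$ and $\psi=0$, and move $f$ from $gz_W$ to $gz_W+\rho x_W$, with $\rho$ large. Take $z_B=f/\|f\|$ and $y_B=y_W$. These balances are regular because $N(0)=0$.

*Stage 2.* Keep $f$ and $\psi$, and move $v$ from $0$ to $Vx_W$. As $\rho\to\infty$, the map $G/\rho$ converges in $C^1$ to $(x_B^\top x_W,y_B^\top x_W)$, uniformly in $v$. The limit has a nondegenerate zero at $R_y(\pi/2)$. For large $\rho$, the balance of Stage 1 therefore continues regularly, with $\lambda\ge\Lambda$ and $|\phi|<\pi/4$.

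*Stage 3.* Keep $v=Vx_W$. The balances are now parametrized by $(\psi,\theta,\phi,\lambda)$, and

$$R_x(\phi)u=V(\cos\theta\cos\psi,\ -\sin\psi,\ \sin\theta\cos\psi). \tag{12}$$

Move $\phi$ to zero, then $(\psi,\theta)$ until $u=u^*$, and then $\lambda$ to a value $\lambda_1\ge\Lambda$. All these balances are regular by (11).

Next, move $\phi$ to $\phi^*$ while keeping $u=u^*$. This can be done continuously, because (12) gives spherical coordinates with poles $(0,\pm V,0)$. If $u_x^*\ne0$, the left side avoids these poles. If $u_x^*=0$, we use $\theta=\pi/2$ throughout this move.

In case (A), take $\lambda_1=\lambda^*$. The expression in (11) has one positive and one negative zero in $(-\pi,\pi)$, and $\phi^*$ is one of them. No other zero is met on the way. In case (B), take $\lambda_1>\lambda^*$ so large that (11) holds between $0$ and $\phi^*$, and finally lower $\lambda$ to $\lambda^*$.

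*Stage 4.* Write the path so far as $(\xi(s),w(s))$, $s\in[0,1]$, with $\xi=(\theta,\phi)$. Choose an open ball $W$ about $w(1)$ such that $G\ne0$ on $\partial B\times W$. On $[1,2]$, extend $w$ within $W$ by moving $f$ to a vector $f'$ for which $G$ has no zero in $B$.

We now show that no nearby path of data can be followed. Choose $s_1<1$ with $w([s_1,2])\subset W$ and $\xi(s_1)$ interior to $B$. Regular zeros on a compact path are uniformly isolated. For every small $r>0$, the $r$-ball about $\xi(s_1)$ therefore lies in $B$, and $G(\cdot,w(s))$ has no zero

- at distance $r$ from $\xi(s)$, for $s\le s_1$;
- on $\partial B$, for $s\ge s_1$;
- in $B$, for $s=2$.

By compactness, these statements persist when $w(s)$ is changed by less than some $\varepsilon_0>0$. Along such a changed path, a continuous solution starting at $\xi(0)$ stays within $r$ of $\xi(s)$ until $s_1$. It then cannot leave $B$, which is a contradiction at $s=2$.

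It remains to approximate the path by the datum of a reference. Traverse Stage 2 at constant rate in time $V/\rho$, which is consistent with $\dot v=f-gz_W$. Traverse the other stages, in which $v$ is constant, in total time $\tau$. Integrating $f-gz_W$ reproduces the velocity of the path up to $O(\tau)$. We take $\tau$ small and smooth $a$ and $\psi$, keeping their initial values. This gives a reference whose datum is within $\varepsilon_0/2$ of the path, and any sufficiently small $\varepsilon$ has the stated property. ∎

### C. Contact with Sinusoids

To find traps, we use the following elementary fact.

**Lemma 2.** *If a continuous function $H$ on an open interval is not a sinusoid, then some sinusoid $\ell$ touches it strictly. That is, $H-\ell$ vanishes at a point $s_0$ and has one nonzero sign on a punctured neighborhood of $s_0$.*

*Proof.* A function that is locally a sinusoid is a sinusoid. After restricting and shifting, we may thus assume that the interval lies in $(-\pi/2,\pi/2)$. The substitution $t=\tan s$, $K(t)=H(s)/\cos s$ turns sinusoids into affine functions.

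Since $K$ is not affine, it differs from one of its chords $L$ somewhere between the endpoints. Up to sign, it lies above $L$ there. For small $\epsilon>0$, the function $K-L+\epsilon t^2$ then has an interior maximum at some $t_0$. Near $t_0$, we get $K(t)\le L_1(t)-\epsilon(t-t_0)^2$ for an affine $L_1$ with $L_1(t_0)=K(t_0)$. ∎

## VII. Drag Law Characterization

In this section, we assume that there is no trap of type (A) or (B) at any speed, and we derive (c). Together with Lemma 1, this completes the proof of the theorem. We fix $V>0$.

### A. Drag Along the First Body Axis

Fix $v$ with $\|v\|=V$ and a unit vector $\zeta$ not parallel to $v$. Let $f=\rho\zeta$ with $\rho$ large, and let $e(s)$ parametrize the unit circle in $\zeta^\perp$ by angle. Near the circle of orientations $Z=\{z_B=\zeta\}$, we use the coordinates $(s,H,Y)$ given by

$$x_B=\frac{e(s)+H\zeta}{\sqrt{1+H^2}},\qquad Y=y_B^\top\zeta.$$

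In the $C^1$ norm, $G/\rho=(H/\sqrt{1+H^2},\,Y)+O(1/\rho)$. By the implicit function theorem, the zeros of $G$ near $Z$ form a closed curve $\Gamma$, given by functions $H(s)$ and $Y(s)$ of size $O(1/\rho)$. On $\Gamma$ we have $\lambda\ge\Lambda$.

The functions $H$ and $Y$ also depend in a $C^1$ way on $f$ near $\rho\zeta$. Since $\partial G/\partial f$ has rank two, so does $\partial(H,Y)/\partial f$. In particular, $\partial H/\partial f\ne0$.

The graph of a sinusoid $\ell$ in the coordinates $(s,H)$ is a great circle $x_B\perp h$. The zeros of $G$ on $\mathbb T_h$ near $Z$ are therefore the solutions of $H(s)=\ell(s)$.

Suppose that $H$ is not a sinusoid, and take $\ell$ from Lemma 2. The zero at $s_0$ is isolated. A small change of $f$ in a suitable direction moves $H$ strictly away from $\ell$ on a fixed neighborhood of $s_0$, and so removes the zero. This would be a trap of type (A).

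Hence $H$ is a sinusoid. Along $\Gamma$, the axis $x_B$ runs through an entire great circle $h^\perp$, where $h\to\zeta$ as $\rho\to\infty$. Let $f_\perp$ be the projection of $f$ onto $h^\perp$. The first equation of (3) reads

$$D_x(u)=-x_B^\top f_\perp\quad\text{on }\Gamma. \tag{13}$$

Since $x_B$ takes every direction in $h^\perp$, we have $\|f_\perp\|\le\max_{\|u\|=V}|D_x|$. Along a subsequence $\rho\to\infty$, the vector $f_\perp$ converges, and (13) shows that $D_x$ is a sinusoid on $Z$.

Thus $D_x$ is a linear combination of $u_x$ and $u_y$ on the latitude $u_z=\zeta^\top v$. Mirror symmetry removes the $u_y$ term, and we get

$$D_x=k(u_z)u_x.$$

The function $k$ is $C^1$ on $(-V,V)$. It is bounded because $D_x$ is $C^1$ and vanishes on the plane $u_x=0$. We define $n=D_y-k(u_z)u_y$, which is continuous on the sphere and $C^1$ where $|u_z|<V$.

### B. Compatibility of the Two Terms

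To show that $k'n=0$, we keep the notation above and suppose that $k'(\zeta^\top v)\ne0$. Let $v_\perp$ be the projection of $v$ onto $h^\perp$, which is nonzero for large $\rho$. Equation (13) becomes

$$x_B^\top\big(f_\perp+k(u_z)v_\perp\big)=0\quad\text{on }\Gamma.$$

Evaluating it where $x_B\perp v_\perp$ gives $f_\perp=-\kappa v_\perp$ for some $\kappa$. Then $(k(u_z)-\kappa)u_x=0$ on $\Gamma$. Since $u_x$ vanishes at only two points, $k(u_z)=\kappa$ on all of $\Gamma$. As $k$ is injective near $\zeta^\top v$, the coordinate $u_z$ is constant on $\Gamma$.

Moreover, $f+\kappa v=\mu h$ with $\mu\to\infty$. The second equation of (3) gives $y_B^\top h=-n/\mu$. With $x_B^\top h=0$, this implies $z_B^\top h=1+O(\mu^{-2})$. Expanding $h^\top v$ in the body frame, we get

$$n\,u_y=\mu\,(u_z-h^\top v)+O(1/\mu).$$

The first term on the right is constant on $\Gamma$. In the limit, $nu_y$ is therefore constant on the latitude. The constant is zero because $u_y$ vanishes somewhere on it. By continuity, $n=0$ on this latitude.

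### C. Drag Along the Second Body Axis

To obtain the form of $n$, fix a unit vector $x_0$ with $0<|x_0^\top v|<V$. As the frame rolls about $x_B=x_0$, the vector $u$ traverses a roll circle on which $n$ is $C^1$. The sinusoids in the roll angle are exactly the functions $y_B^\top\alpha$ with $\alpha\perp x_0$.

Suppose that $n$ is not a sinusoid on some open arc where $n\ne0$. By Lemma 2, there is an $\alpha\perp x_0$ such that $y_B^\top\alpha+n$ has an isolated zero without sign change at some $R_0=[x_0\ y_0\ z_0]$ on the arc. Write

$$\alpha=-n_0y_0+\eta_0z_0,$$

where $n_0\ne0$ is the value of $n$ there. By Section VII-B, $k(u_z)$ equals a constant $\kappa$ near $R_0$. For $f=\alpha-\kappa v$, we thus have

$$G=(x_B^\top\alpha,\ y_B^\top\alpha+n)\quad\text{near }R_0.$$

Since $n_0\ne0$, we can choose $|\phi|<\pi/2$ with $n_0\tan\phi<\eta_0$. Let $h=y_0\cos\phi-z_0\sin\phi$. Then $h$ and $\alpha$ span $x_0^\perp$, so on $\mathbb T_h$ near $R_0$ the first equation forces $x_B=x_0$. Hence $R_0$ is an isolated zero.

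Adding $\epsilon y_0$ to $f$ still forces $x_B=x_0$, and adds $\epsilon\,y_B^\top y_0$ to the second equation. For the appropriate sign of $\epsilon$, this removes the zero. We have found a trap.

Raising $\lambda$ amounts to replacing $\eta_0$ by some $\eta>\eta_0$. The derivative of $y_B^\top\alpha+n$ with respect to roll vanishes at the trap, so (10) gives

$$\dot G=(0,\ \eta-\eta_0)\quad\text{for }\delta=(1,0,0).$$

For $\delta=(0,\cos\phi,-\sin\phi)$, the first component of $\dot G$ is $n_0\sin\phi-\eta\cos\phi<0$. These balances are regular, so the trap is of type (B), a contradiction.

Thus $n$ is a sinusoid on each arc where it is nonzero. At an end of a maximal such arc, $n$ vanishes with nonzero derivative. Another arc therefore begins there, and its sinusoid has the same value and derivative. Consequently $n$ is one sinusoid on the whole roll circle.

By continuity, this also holds on the circle $u_x=0$. Likewise $n=0$ at $u_x=\pm V$, since $n$ has zeros on all nearby roll circles. This proves (5).

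### D. Monotonicity

To show that $k'\le0$, suppose that $I\subset(-V,V)$ is a maximal open interval on which $k'>0$. For $u_z\in I$ we have $n=0$, and (3) becomes

$$z_B\times\big(f+k(u_z)v\big)=0. \tag{14}$$

Take $v=Vz_W$ and $f=f_1x_W+f_3z_W$ with $f_1\ne0$. A solution has the form $z_B=(\sin\theta,0,\cos\theta)$, where

$$H(\theta):=Vk(V\cos\theta)\sin\theta=f_1\cos\theta-f_3\sin\theta. \tag{15}$$

We consider the interval $J$ of angles $\theta\in(0,\pi)$ with $V\cos\theta\in I$. Wherever the two sides of (15) agree to first order, dividing by $\sin\theta$ and differentiating gives

$$f_1=V^2k'(V\cos\theta)\sin^3\theta>0. \tag{16}$$

The function $H$ is not a sinusoid on $J$. Otherwise $Vk=f_1\cot\theta-f_3$ there, with $f_1>0$. Since $k$ is bounded, the ends of $J$ would lie inside $(0,\pi)$. By (16), $k'$ would be positive at these ends, contradicting the maximality of $I$.

Lemma 2 now gives $f_1,f_3$ with a strict contact at some $\theta_0\in J$, and $f_1>0$ by (16). Let $R_0=R_y(\theta_0)$ and $h=y_W$, so that $\phi=0$. Near $R_0$, the vector $z_B$ is a coordinate on $\mathbb T_h$. Hence $R_0$ is an isolated zero, and a small change of $f_3$ removes it.

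To see that this trap is of type (B), put $\eta=\lambda+ku_z$. At the trap, (16) gives $\eta=f_1/\sin\theta_0=k'u_x^2>0$. Since $u_y=0$, we get from (10)

$$\dot G=\big((k'u_x^2-\eta)\delta_y,\ \eta\delta_x\big).$$

This is invertible in $(\delta_x,\delta_y)$ for all larger $\eta$. The contradiction proves (6) and completes the proof of the theorem. ∎

## VIII. Consequences and Examples

### A. Rigidity of Linear Drag

Adding the per-axis quadratic drag $\gamma(|u_x|u_x,|u_y|u_y,|u_z|u_z)$ to the law of [1] violates (5) for every $\gamma\ne0$. So does adding $\gamma u_z$ to $D_x$. Each of these arbitrarily small changes creates an open set of untrackable references.

Further symmetry narrows the globally flat laws as follows.

- If $D$ commutes with quarter turns about $z_B$, then $D_y(u)=D_x(u_y,-u_x,u_z)=k(u_z)u_y$. The in-plane drag must then be axisymmetric.
- If $D$ is odd, then $k$ is even and monotone, hence constant at each speed. This gives $D_x=d_x(\|u\|)u_x$.

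The heading convention of [2] is obtained from (2) by a quarter-turn relabeling of the axes. Applying the theorem to both conventions gives a converse to [1].

**Corollary 1.** *An odd law satisfying the assumptions of Section III is globally flat for both conventions if and only if*

$$D_x=d_x(\|u\|)\,u_x,\qquad D_y=d_y(\|u\|)\,u_y.$$

### B. Free Heading

For axisymmetric drag, the obstruction does not depend on the heading.

**Corollary 2.** *Suppose that $(D_x,D_y)=k(u_z)(u_x,u_y)$ at each speed. The position references that some motion follows exactly, with no heading constraint, are dense if and only if $k'\le0$ at every speed.*

*Proof.* Sufficiency follows from the theorem. If $k'>0$ somewhere, Section VII-D gives a trap of type (B) with $\phi=0$. Along the path of Lemma 1 we then have $|\phi|<\pi/4$, so $z_B$ is a local coordinate on the torus. Equation (14) involves the orientation only through $z_B$. The proof of Lemma 1 therefore applies with $z_B\in S^2$ in place of $\xi$, and no heading is needed. ∎

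For example, the dissipative law

$$D(u)=d\,(1-\tanh\gamma u_z)\,u,\qquad d>0, \tag{17}$$

is globally flat for $\gamma\ge0$. For $\gamma<0$, it has an open set of position references that cannot be followed with any heading.

Traps can occur at ordinary thrust. Consider $D=(d+\gamma r)(u_x,u_y,0)$ with $r=\sqrt{u_x^2+u_y^2}$ and $\gamma>0$. In (15) we get $H''+H=\gamma V^2(2-3\sin^2\theta)$. At the braking attitude $\theta=135^\circ$, this is nonzero and $k'=\gamma>0$, so the tangent sinusoid gives a trap. Its thrust is $c=(d+2\gamma r)r$. The illustrative values $d=0.5\,\mathrm{s^{-1}}$, $\gamma=0.02\,\mathrm{m^{-1}}$, and $V=15\,\mathrm{m/s}$ give $c\approx9.8\,\mathrm{m/s^2}$.

### C. Positive Thrust

Requiring $c>0$ adds exactly one inequality.

**Corollary 3.** *The references that are trackable with $c>0$ are dense if and only if (c) holds and*

$$\sigma(u):=D_z-(k+b_y)u_z+b_zu_y\ge0\qquad\text{whenever }|u_x|,|u_z|<\|u\|.$$

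*Proof.* Condition (c) is necessary by the theorem, so assume it. From (4) and (9),

$$c=\|\beta\times x_B\|+\sigma(u).$$

If the construction gives $u_z=\pm V$, we extend $\sigma$ continuously along the roll circle, on which $k$ is then constant. If $\sigma\ge0$, the thrust is positive wherever (8) and (9) apply, and it is also positive near hover. Section V-C then gives density.

Conversely, let $\sigma(u)<0$, where we may assume $u_x\ne0$. For any $R$, put $v=Ru$ and

$$\alpha=-n\,y_B+(\epsilon-b_yu_z+b_zu_y)z_B,\qquad f=\alpha-k(u_z)v,$$

with $0<\epsilon<-\sigma(u)$ chosen so that $\alpha\ne0$. Rotate everything so that $y_C=\alpha\times x_B/\|\alpha\|$ is horizontal. We have $f\times v\ne0$, and by (∗) the root of (7) is $k(u_z)$. Equations (8) and (9) return $R$, with $c=\epsilon+\sigma(u)<0$.

By Section V-C, some reference stays in $O$ and ends close enough to this datum to have negative thrust. Its balances are regular, as we see by differentiating $G(\mathcal R(w);f,v)=0$ with respect to $f$. By the isolation argument of Lemma 1, any motion that tracks a sufficiently close reference has a nearby orientation. It therefore ends with negative thrust too. ∎

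For the law of [1], $\sigma=(d_z-d_y)u_z$, so the condition is $d_z=d_y$. The law (17) with $\gamma\ge0$ has $\sigma=0$.

### D. Tracking Error

**Corollary 4.** *If (c) fails, there are a reference and constants $\varepsilon,C>0$ with the following property. Every motion with heading error at most $\varepsilon$ and jerk bounded by $j$ has a maximum position error of at least $C/(1+j)^2$.*

*Proof.* By the theorem, the acceleration error reaches $\varepsilon$ in some direction. That component stays above $\varepsilon/2$ on an interval of length $L=C_1/(1+j)$, where $C_1>0$ depends only on the reference and $\varepsilon$. The second difference of the position error over the ends and midpoint of this interval is at least $\varepsilon L^2/8$. One of the three errors is therefore at least $\varepsilon L^2/32$ in magnitude. ∎

## IX. Comparison to Other Flatness Results

In this section, we place earlier models in the normal form (5).

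| Model | $k$ | $b_y,\ b_z$ |
|---|---|---|
| No drag [2] | $0$ | $0,\ 0$ |
| Linear rotor drag [1] | $d_x$ | $d_y-d_x,\ 0$ |
| Speed-scaled drag [3], spherical equivalence [7] | function of $V$ | $0,\ 0$ |
| Flying wing [4], span along $x_B$, flap forces neglected | $0$ | proportional to $V$ |
| This work, subject to $k'n=0$ | function of $(u_z,V)$, nonincreasing in $u_z$ | functions of $(u_x,V)$ |

In each of these earlier models, the in-plane drag is linear in $u$ at a fixed speed. The law (17) shows that this is not necessary. So does the law $D_x=d_xu_x$, $D_y=(d_y+\gamma u_x^2)u_y$.

For the axisymmetric vehicles of [7], $k$ is a positive multiple of $C_D+C_L\cot\vartheta$, where $\vartheta$ is the angle between the thrust axis and the velocity. Spherical equivalence asks this expression to be constant. Corollary 2 shows that the exact condition for dense trackability is that it be nondecreasing in $\vartheta$.

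## X. Conclusion

We classified the mirror-symmetric $C^1$ drag laws, depending only on the body-frame velocity and vanishing at rest, for which a quadrotor is globally flat in its position and Euler heading. For these laws, the construction of [1] needs only one additional scalar root. For all others in the class, an open set of references cannot be tracked by any controller.

The references we construct can be aggressive, and the theorem does not restrict the use of general drag laws near hover. It does not cover laws without a mirror plane, or in-plane drag that depends on the thrust, rotor speeds, or body rates. For vehicles that are not axisymmetric, the classification with a free heading remains open.
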